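# Robustness Limits of Tyler-Based Covariance Estimation in Convex Structures: Lower Bound and Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Robust Covariance Matrix Estimation Technique (RCOMET) of Mériaux et al. fits a convex structure to Tyler's estimate, and is asymptotically efficient for Complex Angular Elliptical data. We determine how many outliers such a method can withstand. We consider all estimators that return Tyler's estimate whenever it already has the structure, a class that includes RCOMET and constrained maximum likelihood. Let $r$ be the smallest rank in the closure of an $m\times m$ convex structure. No estimator of this class has an asymptotic breakdown point above $r/m$. A convex log-determinant fit attains $r/m$, although Tyler's estimate itself breaks down at $1/m$, and it remains efficient at regular interior points. For Toeplitz matrices with bandwidth $q$ and a true matrix of bounded condition number, the breakdown point of RCOMET has order $1/q$, whereas the limit is $1-q/m$. If moreover $\log m\ll q\ll m$ and there are $N\gg m\log m$ samples, we find the smallest maximum bias in the class, with its leading constant, at every fixed contamination level.

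**Index Terms**—Robust covariance estimation, Tyler's M-estimator, structured covariance matrix, breakdown point, maximum bias, Remez inequality.

## I. INTRODUCTION

A covariance estimator for array processing should use the known structure of the matrix, tolerate heavy tails and resist outliers. Tyler's estimate [2], [3] removes the effect of the tails for all elliptical distributions. It has been adapted to convex structures through the relaxation COCA [4] and through constrained Maximum Likelihood (ML) [5]. Mériaux, Ren, El Korso, Breloy and Forster [1] showed that a weighted least squares fit to Tyler's estimate, called RCOMET, already reaches the Cramér-Rao Bound (CRB). Outliers are one of their motivations, but their theorems concern clean data.

Tyler's estimate has breakdown point $1/m$ in dimension $m$ [6], which suggests that anything computed from it is equally fragile. On the other hand, making it degenerate along a $d$-dimensional subspace takes a fraction $d/m$ of the data [6]–[8]. Higher breakdown points have been obtained by other means. Structured S- and MM-estimators approach $1/2$ through non-convex criteria [9], [10]. Penalized M-estimators with known center reach $1$ by shrinking toward the identity [11]. We are not aware of an earlier determination of the breakdown point or the maximum bias of Tyler-based estimators for general convex structures.

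In this paper, we prove a finite-sample lower bound on the maximum bias of every estimator that agrees with Tyler's estimate when the latter has the structure. This class contains RCOMET, COCA and constrained ML, but not the estimators of [9]–[11]. We then match the bound, up to a logarithmic term and a small shift of the contamination level, by changing only the fitting criterion of RCOMET. The best breakdown point in the class is therefore exactly $r/m$, where $r$ is the smallest rank in the closure of the structure. For the Toeplitz example of [1], the breakdown point of RCOMET is optimal up to a constant. For banded Toeplitz matrices, it can be improved by a factor of order $m$.

Section II defines the model and the class of estimators. Section III states the general results. Section IV treats banded Toeplitz matrices, and Section V concludes. The proofs are in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $|A|$ for the determinant. Eigenvalues are listed in decreasing order. The letters $c,C$ denote positive absolute constants, which may change from line to line and are not optimized.

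## II. PROBLEM SETUP

Let $m\ge2$. Let $\mathscr S$ be a convex set of $m\times m$ Hermitian positive definite matrices of trace $m$, closed within the positive definite matrices and of dimension $P\ge1$. Put
$$\mathscr C=\{\alpha R:\alpha\ge0,\ R\in\overline{\mathscr S}\},\qquad r=\min\{\operatorname{rank}X:\ 0\ne X\in\mathscr C\}.$$
The clean observations $y_1,\dots,y_N$, $N>m$, are i.i.d. Complex Angular Elliptical (CAE) with shape matrix $R_e\in\mathscr S$. That is, they are distributed as $x/\|x\|$ with $x\sim\mathbb{CN}(0,R_e)$. An *$\varepsilon$-contaminated sample* is obtained by replacing at most $\varepsilon N$ of them by arbitrary unit vectors, which may depend on the data.

Errors are measured by the scale-free distance
$$\rho(R,R_e)=\log\frac{\lambda_1(R_e^{-1}R)}{\lambda_m(R_e^{-1}R)},$$
with $\rho=\infty$ if $R$ is undefined or not positive definite. The *maximum bias* $B(\varepsilon)$ of an estimator $\widehat R$ is the supremum of $\rho(\widehat R,R_e)$ over all $\varepsilon$-contaminated samples. It is a function of the clean sample. The *asymptotic breakdown point* at $R_e$ is
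$$\varepsilon^*=\sup\{\varepsilon\in[0,1):B(\varepsilon)\text{ is bounded in probability as }N\to\infty\}.$$

Tyler's estimate $\widehat R_T$ is the positive definite solution, with trace $m$, of
$$R=\frac mN\sum_{n=1}^N\frac{y_ny_n^H}{y_n^HR^{-1}y_n}.\tag{1}$$
It exists and is unique for samples in general position [3]. We call an estimator **Tyler-compatible** if it returns $\widehat R_T$ whenever $\widehat R_T$ exists, is unique and belongs to $\mathscr S$. The following estimators have this property:

- RCOMET, and any continuous function of $\widehat R_T$ that is consistent at every point of $\mathscr S$;
- constrained ML, because $\widehat R_T$ is the unconstrained ML estimate;
- COCA, because its objective vanishes exactly at the solutions of (1) in $\mathscr S$.

## III. THE ROBUSTNESS LIMIT AND AN EFFICIENT ESTIMATOR THAT ATTAINS IT

Outliers can leave (1) without a solution, so we work with the inverse matrix. Call a nonzero $W=A^HA$, with $A\in\mathbb C^{m\times m}$, a *Tyler precision* of a sample if there are unit vectors $v_n$ such that
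$$Ay_n\in\mathbb Cv_n\ \text{ for all }n,\qquad \frac mN\sum_{n=1}^Nv_nv_n^H=I.\tag{2}$$
By polar decomposition, one may take $A=W^{1/2}$. For $W\succ0$, (2) says that $W^{-1}$ solves (1). Every sample has a Tyler precision: approximate it by samples in general position, normalize $\|A\|=1$, and extract a limit.

We take $W=\widehat R_T^{-1}$ when $\widehat R_T$ exists and is unique, and any Tyler precision otherwise. Our upper bounds hold for every such choice. Our lower bounds use only samples for which $\widehat R_T$ exists and is unique.

Consider the convex criteria
$$J(X)=\operatorname{Tr}\big((I-WX)^2\big),\qquad K(X)=\operatorname{Tr}(WX)-\log|X|.\tag{3}$$
RCOMET minimizes $J$ over $\mathscr C$ and normalizes the trace. Its closed form in [1] minimizes $J$ over the linear span of $\mathscr C$, and our results hold for both versions.

We call **Log-Determinant Matching (LDM)** the estimator that minimizes $K$ over $\mathscr C$ and normalizes the trace. The criterion $K$ is the Gaussian dual likelihood [12], [13], applied here to Tyler's estimate. LDM is Tyler-compatible. It has no closed form in general, but it is a convex program whose size does not depend on $N$.

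### A. Tyler's estimate under contamination

For $V\succ0$, let $\nu_1\ge\dots\ge\nu_m$ be the eigenvalues of $R_e^{-1}V$ and put
$$\gamma(V)=\frac1m\sum_{i=1}^m\Big(1-\frac{\nu_m}{\nu_i}\Big).\tag{4}$$
For $\eta,\delta\in(0,1)$, we use the sample size condition
$$N\ge C\,m\,\eta^{-2}\log(2m/\delta).\tag{5}$$
The first lemma shows that a fraction of outliers slightly above $\gamma(V)$ moves Tyler's estimate exactly to $V$.

**Lemma 1.** *Let $\eta\le\varepsilon<1$, assume (5), and fix $V\succ0$ with $\gamma(V)\le\varepsilon-\eta$. With probability at least $1-\delta$, some $\varepsilon$-contaminated sample has a unique Tyler estimate, and this estimate is proportional to $V$.*

*Proof:* See Appendix B. ∎

The second lemma shows that the inverse of Tyler's estimate remains stable in trace norm far beyond the level $1/m$. Let $W_0$ be the inverse of Tyler's estimate of the clean sample, scaled to trace $m$, and let $S=\frac mN\sum_ny_ny_n^H$.

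**Lemma 2.** *Let $R_e=I$ and $N\ge C(m+\log(1/\delta))$. There is an event $\mathcal G$ of probability at least $1-\delta$, invariant under a common unitary rotation of the sample, on which the following hold.*

*(i) $cI\preceq W_0\preceq CI$ and $\|W_0-I\|_F\le C\|S-I\|_F$.*

*(ii) For $\varepsilon\le1/20$, every Tyler precision of every $\varepsilon$-contaminated sample has a positive multiple $W$ such that*
$$\|W\|\le C,\qquad\|W-W_0\|_*\le C\varepsilon m.$$

*Proof:* See Appendix D. ∎

Part (i) concerns clean data, for which optimal operator norm bounds are known in the real case [14]. We include a short proof for complex data, based on a spreading condition similar to the pseudorandomness condition of [14]. The new statement is (ii).

### B. Lower bound and attainment

Define the modulus of the structure at $R_e$ by
$$\Omega(\varepsilon)=\sup\{\rho(R,R_e):R\in\mathscr S,\ \gamma(R)\le\varepsilon\}.$$

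**Theorem 1.** *For $0\le\varepsilon<1$, $\Omega(\varepsilon)$ is finite if and only if $\varepsilon<r/m$. If $\eta\le\varepsilon<1$ and (5) holds, then with probability at least $1-\delta$, every Tyler-compatible estimator satisfies*
$$B(\varepsilon)\ge\Omega(\varepsilon-\eta).$$

*Proof:* See Appendix B. ∎

**Theorem 2.** *(i) If $\varepsilon+\eta<r/m$ and (5) holds, then with probability at least $1-\delta$, LDM is well defined on every $\varepsilon$-contaminated sample and*
$$B(\varepsilon)\le\Omega(\varepsilon+\eta)+\log(128\,m^2/\eta^3).$$

*(ii) Let $R_e=R(\mu_e)$ lie in the relative interior of $\mathscr S$, and let $\mu\mapsto R(\mu)$ be a local $C^1$ diffeomorphism from $\mathbb R^P$ to $\mathscr S$ at $\mu_e$. On clean data with $m$ fixed, the LDM and RCOMET estimates of $\mu_e$ differ by $O_P(1/N)$. Hence LDM is asymptotically Gaussian and attains the CRB of the CAE model.*

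*Proof:* See Appendix C. ∎

Letting $N\to\infty$ with $\eta$ arbitrarily small gives the exact limit.

**Corollary 1.** *At every $R_e\in\mathscr S$, every Tyler-compatible estimator has $\varepsilon^*\le r/m$, and LDM has $\varepsilon^*=r/m$.*

Without structure, $r=1$, and we recover the value $1/m$ of [6]. Values above $1/2$ are possible because breakdown is defined at a fixed $R_e$: the bias need not be bounded uniformly in $R_e$.

*Remark:* Lemma 1 also constrains functions of $\widehat R_T$ that are not compatible. If $R\in\mathscr S$ and $\gamma(R)\le\varepsilon-\eta$, outliers can force $\widehat R_T=R$ whether the true matrix is $R_e$ or $R$. By the triangle inequality, any function of $\widehat R_T$ then has bias at least $\rho(R,R_e)/2$ at one of the two.

### C. Small contamination

The additive term in Theorem 2 hides the behavior for small $\varepsilon$, which is described by the next result. Let $\mathscr L$ be the real linear span of $R_e^{-1/2}\mathscr SR_e^{-1/2}$, and put
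$$s=\min_{0\ne E\in\mathscr L}\frac{\|E\|_F^2}{\|E\|^2}\in[1,m],\qquad b=\frac{\varepsilon m}s+\sqrt{\frac P{\delta Ns}}.$$

**Theorem 3.** *If $N\ge C(m+\log(1/\delta))$ and $b\le c$, then with probability at least $1-\delta$, both RCOMET and LDM satisfy $B(\varepsilon)\le Cb$. In particular, RCOMET has $\varepsilon^*\ge cs/m$.*

*Proof:* See Appendix E. ∎

When $s$ is large, RCOMET therefore stays accurate on samples for which Tyler's estimate is arbitrarily wrong. The reason is that (3) involves only $W$, so that directions in which $\widehat R_T$ explodes receive almost no weight.

## IV. APPLICATION

### A. Banded Toeplitz structure

For $1\le q\le m-1$, let $\mathscr S_q$ be the set of Hermitian positive definite Toeplitz matrices with unit diagonal that vanish beyond lag $q$. It contains the correlation matrices of moving averages of order $q$. The example of [1] is $q=m-1$. Let $\kappa$ be the condition number of $R_e$, and put
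$$\Gamma(\varepsilon)=\log\frac{1+\sin(\pi\varepsilon/2)}{1-\sin(\pi\varepsilon/2)}.$$

**Theorem 4.** *Let $\mathscr S=\mathscr S_q$.*

*(i) The largest asymptotic breakdown point of a Tyler-compatible estimator is $1-q/m$, and LDM attains it.*

*(ii) RCOMET satisfies*
$$\frac c{\kappa^2q}\le\varepsilon^*\le\frac{96\,\kappa^2}q.$$

*(iii) Let $R_e=I$ and $0<\varepsilon\le c/q$. With probability tending to one as $N\to\infty$, RCOMET and LDM satisfy $B(\varepsilon)\le C\varepsilon q$, and every Tyler-compatible estimator satisfies $B(\varepsilon)\ge\varepsilon q/16$.*

*(iv) Fix $\varepsilon\in(0,1)$. Let $m\to\infty$ with $q/m\to0$, $\log(m\kappa)/q\to0$ and $N/(m\log m)\to\infty$. Then every Tyler-compatible estimator satisfies*
$$B(\varepsilon)\ge q\,\big(\Gamma(\varepsilon)-o_P(1)\big),$$
*and for LDM, $B(\varepsilon)/q\to\Gamma(\varepsilon)$ in probability.*

*Proof:* See Appendix F. ∎

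### B. Comparison

The table lists the asymptotic breakdown points for bounded $\kappa$.

| Bandwidth | Tyler | RCOMET | LDM (optimal in the class) |
|---|---|---|---|
| $q=m-1$ | $1/m$ | order $1/m$ | $1/m$ |
| $q=m/2$ | $1/m$ | order $1/m$ | $1/2$ |
| $q=\sqrt m$ | $1/m$ | order $1/\sqrt m$ | $1-1/\sqrt m$ |
| $q$ fixed | $1/m$ | order $1$ | $1-q/m$ |

For the full Toeplitz structure, no compatible estimator goes beyond $1/m$, even if it uses the raw data. For $q=m/2$, changing the criterion gains a factor of order $m$ at no cost in asymptotic efficiency. No structure allows a gain of larger order, since RCOMET always has $\varepsilon^*\ge c/m$ by Theorem 3.

## V. CONCLUSION

The best asymptotic breakdown point of a Tyler-compatible estimator in a convex structure is $r/m$. A log-determinant fit attains it and keeps the asymptotic efficiency of RCOMET. For well-conditioned banded Toeplitz matrices, RCOMET breaks down at a level of order $1/q$. The log-determinant fit lasts until $1-q/m$ and, in the regime of Theorem 4(iv), has the optimal bias $q\Gamma(\varepsilon)$ to leading order. Doing better requires an estimator that sometimes rejects Tyler's estimate even when it has the prescribed structure.

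## APPENDIX A
## PRELIMINARIES

Let $M$ be invertible. The maps $y\mapsto My/\|My\|$, $X\mapsto MXM^H$ and $W\mapsto M^{-H}WM^{-1}$ preserve (2), $J$, $\rho$, $\gamma$ and ranks, and change $K$ by a constant. Rescaling $W$ only rescales the minimizers of (3). In Appendices A–E we therefore take $R_e=I$. Then $I\in\mathscr C\subset\mathscr L$, and the $y_n$ are uniform on the complex unit sphere.

We use three standard probabilistic facts.

**(F1)** Let $X_n$ be independent $m\times m$ matrices with $0\preceq X_n\preceq I$ and $\sum\mathbb EX_n\preceq\lambda I$. For $0\le t\le1$, the matrix Chernoff bound [15] gives
$$\Pr\Big(\Big\|\sum X_n\Big\|\ge(1+t)\lambda\Big)\le me^{-t^2\lambda/3}.$$

**(F2)** Let $0<a<1$ and $N\ge Ca^{-2}(m+\log(1/\delta))$. With probability at least $1-\delta$,
$$\#\{n:m|e^Hy_n|^2<a\}\le2aN\quad\text{for every unit vector }e.\tag{6}$$
Indeed, each set $\{y:m|e^Hy|^2<a\}$ has probability $1-(1-a/m)^{m-1}\le a$. These sets are defined by one quadratic inequality in $2m$ real parameters, so their VC dimension is $O(m)$ [16]. The uniform deviation of their empirical frequencies is thus at most $C\sqrt{(m+\log(1/\delta))/N}$, by [17, Sec. 8.3] and the bounded differences inequality.

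**(F3)** Under the same condition, $\|S\|\le1+a/4$ with probability at least $1-\delta$. This is the covariance bound for sub-Gaussian vectors [17, Thm. 4.6.1], applied in $\mathbb R^{2m}$.

We also use an identity. Let $W=\sum_iw_ie_ie_i^H\succeq0$ and $F=\sum_if_ie_ie_i^H$, with $e_i$ orthonormal. For a unit vector $u$, put $p_i=|e_i^Hu|^2$ and $d=u^HWu$. If $d>0$ and $v=W^{1/2}u/\sqrt d$, then expanding the sum and using $\sum p_i=1$ gives
$$v^HFv-u^HFu=\frac1d\sum_{i<l}p_ip_l(w_i-w_l)(f_i-f_l).\tag{7}$$

## APPENDIX B
## PROOF OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* Let $k=\lceil(\varepsilon-\eta/2)N\rceil$. By (5), $m\le k\le\varepsilon N$ and $N-k\ge m+1$. We keep the first $N-k$ observations. Let $W=V^{-1}$ have eigenvalues $w_i$, and put $v_n=W^{1/2}y_n/\|W^{1/2}y_n\|$ for $n\le N-k$.

In an eigenbasis of $W$, the matrix $\mathbb Ev_nv_n^H$ is diagonal with entries $w_i\psi_i$. Here, for i.i.d. standard exponential variables $g_l$,
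$$\psi_i=\mathbb E\frac{g_i}{\sum_lw_lg_l}=\int_0^\infty\frac1{1+tw_i}\prod_l\frac1{1+tw_l}\,dt.$$
The integral shows that $w_i\psi_i\le w_1\psi_1$ and $\psi_i\ge\psi_1$, as in the real case [18]. Since $\sum_iw_i\psi_i=1$,
$$\|\mathbb Ev_nv_n^H\|\le\frac{w_1}{\operatorname{Tr}W}=\frac1{m(1-\gamma(V))}.$$
Consequently
$$\Big\|\sum_{n\le N-k}\mathbb Ev_nv_n^H\Big\|\le\frac Nm\cdot\frac{1-\varepsilon+\eta/2}{1-\varepsilon+\eta}\le\frac Nm\Big(1-\frac\eta2\Big).$$
Apply (F1) with $t=\eta/2$. With probability at least $1-me^{-\eta^2N/(24m)}\ge1-\delta$,
$$H=\frac NmI-\sum_{n\le N-k}v_nv_n^H\succeq0.$$

The matrix $H$ has trace $k$. Write its spectral decomposition as $\sum_ih_ie_ie_i^H$, let $\zeta$ be a primitive $k$-th root of unity, and set
$$v_{N-k+j}=\sum_{i=1}^m\sqrt{h_i/k}\;\zeta^{ij}e_i,\qquad j=1,\dots,k.$$
These are unit vectors, and their outer products sum to $H$ because $k\ge m$. Take the normalized vectors $V^{1/2}v_{N-k+j}$ as outliers. Then (2) holds with $A=V^{-1/2}$, so $V$ solves (1).

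For uniqueness, transform the contaminated sample into $(v_n)$, and let $W'\succ0$ be any Tyler precision of it. Sum (7) over $u=v_n$, with $W'$ in place of both $W$ and $F$. The left sides sum to $\frac Nm(\operatorname{Tr}W'-\operatorname{Tr}W')=0$, and the right sides are nonnegative. Hence every $v_n$ is an eigenvector of $W'$. Almost surely, $m+1$ of them are in general position, which forces $W'\propto I$. ∎

*Proof of Theorem 1.* Suppose that $r<m$, and let $X\in\mathscr C$ have rank $r$. Then $I+tX$ is a multiple of an element of $\mathscr S$, satisfies $\gamma(I+tX)\le r/m$, and has $\rho(I+tX,I)\to\infty$ as $t\to\infty$. Thus $\Omega(r/m)=\infty$.

Conversely, let $R_j\in\mathscr S$ satisfy $\rho(R_j,I)\to\infty$. A subsequence converges to a singular nonzero element of $\mathscr C$, whose rank is at least $r$. Along it, at least $r$ terms of the sum in (4) tend to one. Hence $\Omega(\varepsilon)<\infty$ for $\varepsilon<r/m$.

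Finally, choose $R_j\in\mathscr S$ with $\gamma(R_j)\le\varepsilon-\eta$ and $\rho(R_j,I)\to\Omega(\varepsilon-\eta)$. On the event given by Lemma 1 for $V=R_j$, every compatible estimator returns $R_j$ on some contaminated sample. Each of these events has probability at least $1-\delta$. By the reverse Fatou lemma, infinitely many of them occur with probability at least $1-\delta$. ∎

## APPENDIX C
## PROOF OF THEOREM 2

*(i)* Work on the event (6) with $a=\eta/8$. Let $W$ be a Tyler precision of a contaminated sample, scaled so that $\|W\|=1$, and let $e_1$ be a top eigenvector. Put $\omega=\eta^2/(32m)$, and let $Q$ project onto the eigenvectors of $W$ with eigenvalues below $\omega$.

By (2) with $A=W^{1/2}$, we have $\operatorname{Tr}Q=\frac mN\sum_nv_n^HQv_n$. At most $(\varepsilon+\eta/4)N$ indices are replaced or satisfy $m|e_1^Hy_n|^2<a$. For every other index,
$$v_n^HQv_n=\frac{y_n^HWQy_n}{y_n^HWy_n}\le\frac{m\omega}a=\frac\eta4.$$
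Therefore
$$\operatorname{Tr}Q\le(\varepsilon+\eta/2)m<r,\qquad W\succeq\omega(I-Q).\tag{8}$$

Every nonzero $X\in\mathscr C$ has rank above $\operatorname{Tr}Q$, so $\operatorname{Tr}(WX)>0$. By compactness, $\operatorname{Tr}(WX)/\operatorname{Tr}X$ is bounded away from zero on $\mathscr C\setminus\{0\}$. Thus $K$ is coercive and strictly convex, and it has a unique minimizer $X\succ0$.

Let $x_i$ be the eigenvalues of $X$. Optimality in the directions $\pm X$ and $I$ gives
$$\operatorname{Tr}(WX)=m,\qquad\operatorname{Tr}X^{-1}\le\operatorname{Tr}W.$$
Since $1\le\operatorname{Tr}W\le m$, it follows that $1/m\le x_m\le m$.

We now build from $X$ a competitor in the definition of $\Omega$. Let $t=\omega\eta/2$, $R=I+tX\in\mathscr C$ and $D=I-R^{-1}$. Then $D\preceq I$ and $D\preceq tX$. Since $R\succeq I$, (4) and (8) give
$$m\gamma(R)\le\operatorname{Tr}D\le\operatorname{Tr}Q+t\operatorname{Tr}((I-Q)X)\le\operatorname{Tr}Q+\frac{tm}\omega\le(\varepsilon+\eta)m.$$
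Hence $1+tx_1\le(1+tx_m)e^{\Omega(\varepsilon+\eta)}\le2e^{\Omega(\varepsilon+\eta)}$, and
$$\frac{x_1}{x_m}\le\frac{2m}t\,e^{\Omega(\varepsilon+\eta)}=\frac{128\,m^2}{\eta^3}\,e^{\Omega(\varepsilon+\eta)}.$$

*(ii)* Let $\Pi$ be the orthogonal projection onto $\mathscr L$. On clean data, $W_0=I+\Delta$ with $\Delta=O_P(N^{-1/2})$ [3]. The stationarity equations of $J$ and $K$ on $\mathscr L$ are
$$\Pi(W_0XW_0)=\Pi W_0,\qquad\Pi(X^{-1})=\Pi W_0.$$
By the implicit function theorem, each has a solution of the form $X=I-\Pi\Delta+O(\|\Delta\|^2)$. For small $\Delta$, these solutions lie in $\mathscr C$, so they are the minimizers by convexity. The two estimates of $\mu_e$ thus differ by $O_P(1/N)$.

By [1, Thm. 2], RCOMET satisfies $\sqrt N(\widehat\mu-\mu_e)\to\mathcal N(0,\mathrm{CRB})$ in distribution, where CRB is the bound for one CAE observation. The same then holds for LDM. ∎

## APPENDIX D
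## PROOF OF LEMMA 2

*Step 1: two deterministic bounds.* Call unit vectors $u_1,\dots,u_N$ *$a$-spread* if $\|\frac mN\sum u_nu_n^H\|\le3/2$ and, for every unit vector $e$, all but at most $N/20$ indices satisfy $m|e^Hu_n|^2\ge a$.

Let $W$, of trace $m$, be a Tyler precision of a sample that agrees with an $a$-spread family $(u_n)$ on a set $G$ of at least $19N/20$ indices. Let $v_n$ be as in (2) with $A=W^{1/2}$. Let $(w_i,e_i)$ be the eigenpairs of $W$, and put $p_{ni}=|e_i^Hu_n|^2$ and $d_n=u_n^HWu_n$.

For $n\in G$ we have $w_1p_{n1}=d_n|e_1^Hv_n|^2$. Moreover, $\frac1N\sum_nd_n\le3/2$ and $\frac mN\sum_n|e_1^Hv_n|^2=1$. The Cauchy–Schwarz inequality gives
$$\frac9{10}\sqrt{aw_1}\le\frac1N\sum_{n\in G}\sqrt{mw_1p_{n1}}\le\sqrt{3/2},$$
so that
$$\|W\|\le2/a.\tag{9}$$

Next, let $F=f(W)$, with $f$ nondecreasing and $f(0)=0$, and write $f_i=f(w_i)$. For $n\in G$,
$$v_n^HFv_n-u_n^HFu_n\ge\frac a2\sum_{i<l}p_{ni}p_{nl}(w_i-w_l)(f_i-f_l).$$
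If $d_n>0$, this follows from (7) and (9). If $d_n=0$, the right side and $u_n^HFu_n$ both vanish, while $F\succeq0$.

For each pair $(i,l)$, at least $N/2$ indices of $G$ satisfy $p_{ni}p_{nl}\ge a^2/m^2$. Also, $\sum_{i<l}(w_i-w_l)(f_i-f_l)=m\operatorname{Tr}((W-I)F)$. Summing over $G$ yields
$$\frac{a^3}4\operatorname{Tr}((W-I)F)\le\frac mN\sum_{n\in G}\big(v_n^HFv_n-u_n^HFu_n\big).\tag{10}$$

*Step 2: the clean sample.* Let $a=1/40$. Let $\mathcal G$ be the event that the sample is in general position, (6) holds and $\|S\|\le1+a/4$. It is unitarily invariant, and it has the required probability by (F2) and (F3). On $\mathcal G$, the family $(y_n)$ is $a$-spread.

Apply Step 1 with $u_n=y_n$ and $W=F=W_0$, with $G$ containing all indices. The right side of (10) equals $\operatorname{Tr}((W_0-I)(I-S))$. Hence
$$\|W_0\|\le2/a,\qquad\|W_0-I\|_F\le4a^{-3}\|S-I\|_F.$$

To bound $w_m$ from below, put $\beta_n=\frac1m\sum_iw_i\mathbf 1\{mp_{ni}<a\}$. Then $d_n\ge a(1-\beta_n)$, and the average of the $\beta_n$ is at most $1/20$. Thus $d_n\ge a/2$ for at least $9N/10$ indices. More than $N/2$ of these also satisfy $mp_{nm}\ge a$.

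Suppose that $w_m\le a/4$. Then $w_m/d_n\le1/2$ on these indices, and $w_m/d_n\le1$ on all others. By (2),
$$1=\frac mN\sum_np_{nm}\frac{w_m}{d_n}<\|S\|-\frac a4\le1,$$
which is impossible. So $w_m>a/4$, and (i) is proved.

*Step 3: the contaminated sample.* Put $u_n=W_0^{1/2}y_n/\|W_0^{1/2}y_n\|$. Then $\frac mN\sum u_nu_n^H=I$. Since $W_0$ has condition number at most $8/a^2$, the family $(u_n)$ is $a'$-spread with $a'=a^3/8$.

Let $W$ be a Tyler precision of a contaminated sample, scaled so that $W'=W_0^{-1/2}WW_0^{-1/2}$ has trace $m$. Step 1 applies to $W'$, with $G$ the set of unreplaced indices. It gives $\|W'\|\le2/a'$.

Let $F$ project onto the eigenvectors of $W'$ with eigenvalues above $1$. Then $\operatorname{Tr}((W'-I)F)=\frac12\|W'-I\|_*$. The right side of (10) is at most $\operatorname{Tr}F-(\operatorname{Tr}F-\varepsilon m)=\varepsilon m$. Therefore $\|W'-I\|_*\le8\varepsilon m/a'^3$. Multiplying on both sides by $W_0^{1/2}$ gives (ii). ∎

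## APPENDIX E
## PROOF OF THEOREM 3

Since $s\le m$, we have $\varepsilon\le b\le1/20$ when $c$ is small. Apply Lemma 2 with $\delta/2$. On $\mathcal G$, put $\alpha=m/\operatorname{Tr}W_0^2\in[c,1]$, and define the traceless matrices
$$Z_1=W_0-\alpha W_0^2,\qquad Z_2=I-W_0.$$
The value $\alpha$ minimizes $\|I-\alpha W_0\|_F$, so $\|Z_i\|_F\le C\|S-I\|_F$ for $i=1,2$.

The law of $Z_i\mathbf 1_{\mathcal G}$ is invariant under unitary conjugation, which acts irreducibly on the traceless Hermitian matrices. Its second moment operator on that space is therefore scalar. The traceless part of $\mathscr L$ has dimension $P$, and $\mathbb E\|S-I\|_F^2=m(m-1)/N$. With $\Pi$ the projection onto $\mathscr L$, we obtain
$$\mathbb E\big[\|\Pi Z_i\|_F^2\mathbf 1_{\mathcal G}\big]=\frac P{m^2-1}\,\mathbb E\big[\|Z_i\|_F^2\mathbf 1_{\mathcal G}\big]\le\frac{CP}N.$$
By Markov's inequality, with probability at least $1-\delta$, the event $\mathcal G$ holds and $\|\Pi Z_i\|_F\le C\sqrt{P/(\delta N)}$ for $i=1,2$.

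Let $W$ be as in Lemma 2(ii), and let $E\in\mathscr L$. By trace norm duality and $\|E\|\le\|E\|_F/\sqrt s$,
$$|\operatorname{Tr}((W-\alpha W^2)E)|+|\operatorname{Tr}((W-I)E)|\le Cb\sqrt s\,\|E\|_F.\tag{11}$$
Similarly, when $b$ is small enough,
$$\operatorname{Tr}(WEWE)\ge\operatorname{Tr}(W_0EW_0E)-C\varepsilon m\|E\|^2\ge c\|E\|_F^2.\tag{12}$$

For RCOMET, (12) shows that $J$ is strongly convex on $\mathscr L$. Its minimizer $\alpha I+E$, over $\mathscr C$ or over $\mathscr L$, satisfies
$$0\ge J(\alpha I+E)-J(\alpha I)=\operatorname{Tr}(WEWE)-2\operatorname{Tr}((W-\alpha W^2)E).$$
By (11) and (12), $\|E\|_F\le Cb\sqrt s$, and so $\|E\|\le Cb$.

For LDM, use $x-\log(1+x)\ge x^2/4$ for $|x|\le1/2$. When $\|E\|\le1/2$,
$$K(I+E)-K(I)\ge\tfrac14\|E\|_F^2-Cb\sqrt s\,\|E\|_F.$$
The right side is positive when $\|E\|=5Cb$, and $5Cb\le1/2$ for small $b$. By convexity, the minimizer over $\mathscr C$ exists and has $\|E\|\le5Cb$.

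In both cases $\rho\le Cb$. Letting $N\to\infty$ gives the bound on $\varepsilon^*$. ∎

## APPENDIX F
## PROOF OF THEOREM 4

We return to the original coordinates, in which $\kappa^{-1}I\preceq R_e\preceq\kappa I$. The span of $\mathscr S_q$ consists of the matrices $T(f)=(f_{j-l})_{j,l}$, where $f(\theta)=\sum_{|l|\le q}f_le^{\mathrm il\theta}$ is real-valued.

Call a *grid* any set of $m+q$ equally spaced points $\theta_j$ of the circle. Averaging over a grid integrates exactly all trigonometric polynomials of degree below $m+q$. Hence
$$T(f)=U^H\operatorname{diag}(f(\theta_j))\,U,\qquad U_{jl}=\frac{e^{\mathrm il\theta_j}}{\sqrt{m+q}},\qquad U^HU=I.\tag{13}$$
By interlacing, the number of grid values of $f$ above any level exceeds the number of eigenvalues of $T(f)$ above that level by an amount between $0$ and $q$. The same holds for values below a level.

With $\mathbf 1$ the all-ones vector, we also have
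$$\frac1m\mathbf 1^HT(f)\mathbf 1=\sum_l\Big(1-\frac{|l|}m\Big)f_l.\tag{14}$$
We denote the Fejér kernel by
$$\Phi_h(\theta)=\sum_{|l|<h}\Big(1-\frac{|l|}h\Big)e^{\mathrm il\theta}=\frac{\sin^2(h\theta/2)}{h\sin^2(\theta/2)}.$$

*(i)* If $f\ne0$ has degree $l\le q$, then $T(f)$ contains an invertible triangular submatrix of size $m-l$. So every nonzero element of the span has rank at least $m-q$.

Conversely, take the grid $\theta_j=(2j-1)\pi/(m+q)$ and $f(\theta)=\prod_{j=1}^q(\cos\theta_j-\cos\theta)$. This polynomial vanishes at $2q$ grid points and is positive at the other $m-q$. By (13), $T(f)$ is nonzero, positive semidefinite and of rank at most $m-q$. It lies in $\mathscr C$ as the limit of $T(f)+tI$ when $t\downarrow0$. Thus $r=m-q$, and Corollary 1 applies.

*(ii), lower bound.* We have $\|T(f)\|^2\le(2q+1)\sum|f_l|^2$ and $\|T(f)\|_F^2\ge(m-q)\sum|f_l|^2$. For $q\le m/2$, the ratio $\|T(f)\|_F^2/\|T(f)\|^2$ is therefore at least $m/(6q)$. This also holds for $q>m/2$, since the ratio is at least $1$. Whitening loses at most a factor $\kappa^2$, so
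$$s\ge\frac m{6\kappa^2q}.\tag{15}$$
Theorem 3 gives the claim.

*(ii), upper bound.* The claim is trivial for $q<8$. Otherwise let $h=\lfloor q/8\rfloor\ge q/16$. It suffices to prove $\varepsilon^*\le6\kappa^2/h$. If $m-q\le6m/h$, this follows from (i). We therefore assume $m-q>6m/h$.

We first construct a singular element of $\mathscr C$. Put $\phi=\Phi_h/h\in[0,1]$ and
$$g(\theta)=\phi(\theta)\big(\sin^2(h\theta/2)-\phi(\theta)\big).$$
This polynomial has degree below $2h$. It satisfies $g(0)=-1$ and $|g|\le\phi$, and it is nonnegative for $\pi/h\le|\theta|\le\pi$. By (13), $T(g)\preceq T(\phi)$, and $T(g)$ has at most $(m+q)/h+1\le3m/h$ negative eigenvalues. Since $|g_l|\le1/h$, (14) gives
$$\frac1m\mathbf 1^HT(g)\mathbf 1\le-1+\frac{4h}m\le-\frac12.$$
There is thus a smallest $t\in(0,2\kappa]$ for which $R_e+tT(g)$ is singular, and this matrix lies in $\mathscr C$.

Pass to whitened coordinates, and write this matrix as $X=\sum_i\nu_ie_ie_i^H$. At most $3m/h$ of the $\nu_i$ are below $1$, so $X\neq0$. Moreover,
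$$\sum_i(\nu_i-1)_+\le t\operatorname{Tr}(R_e^{-1}T(\phi))\le2\kappa^2m/h.$$
For $0\le\tau\le1$, define
$$W^{(\tau)}=\sum_{\nu_i\ge1}\nu_i^{-1}e_ie_i^H+\tau\sum_{\nu_i<1}e_ie_i^H,$$
and let $J_\tau$ be the corresponding RCOMET criterion. Since $W^{(\tau)}\preceq I$, for $\tau>0$ we have
$$\gamma\big((W^{(\tau)})^{-1}\big)\le1-\frac{\operatorname{Tr}W^{(\tau)}}m\le\frac{3+2\kappa^2}h\le\frac{5\kappa^2}h.\tag{16}$$

The identity $W^{(0)}XW^{(0)}=W^{(0)}$ gives
$$J_0(X+Z)=J_0(X)+\operatorname{Tr}(W^{(0)}ZW^{(0)}Z).$$
If the last term vanishes, the Hermitian form $Z$ vanishes on a subspace of codimension at most $3m/h$. Then $\operatorname{rank}Z\le6m/h<m-q$, which for $Z\in\mathscr L$ forces $Z=0$.

So $J_0$ is a strongly convex quadratic on $\mathscr L$, with minimizer $X$. The minimizers of $J_\tau$, over $\mathscr C$ or over $\mathscr L$, therefore converge to $X$ as $\tau\to0$. Their distance $\rho$ to $I$ tends to infinity.

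Let $5\kappa^2/h<\varepsilon<1$. By (16), Lemma 1 applies to each $V=(W^{(1/j)})^{-1}$, with the same $\eta$. The reverse Fatou argument of Appendix B shows that $\Pr(B(\varepsilon)=\infty)\to1$ as $N\to\infty$.

*(iii)* The upper bound follows from (15) and Theorem 3 with $\delta=N^{-1/2}$.

For the lower bound, let $R=I+tT(\Phi_{q+1})$ with $0<t<1$. Its eigenvalues are at least $1$ and have mean $1+t$. Thus $\gamma(R)\le t$ and $\nu_m\le1+t$. By (14),
$$\|T(\Phi_{q+1})\|\ge\sum_{|l|\le q}\Big(1-\frac{|l|}{q+1}\Big)^2\ge1+\frac q2.$$
Hence $\Omega(t)\ge\log(1+tq/4)$. Theorem 1 with $\eta=\varepsilon/2$ gives $B(\varepsilon)\ge\log(1+\varepsilon q/8)\ge\varepsilon q/16$.

*(iv)* Let $\mathfrak T_{2q}$ be the Chebyshev polynomial of degree $2q$. We use the sharp Remez inequality of Tikhonov and Yuditskii [19, Thm. 1.1]: if a trigonometric polynomial $f$ of degree at most $q$ satisfies $|f|\le1$ outside a set of measure at most $2\pi\beta$, where $0<\beta<1$, then
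$$\max|f|\le\mathfrak T_{2q}(\sec(\pi\beta/2))=\cosh(q\Gamma(\beta)).\tag{17}$$
We show that, whenever $\beta_\pm=\varepsilon\pm(\eta+2q/m)$ lie in $(0,1)$,
$$q\Gamma(\beta_-)-\log\frac{16\kappa^2}\eta\le\Omega(\varepsilon)\le q\Gamma(\beta_+)+\log\frac{\kappa^2}\eta.\tag{18}$$

For the upper bound, let $R=T(f)\in\mathscr S_q$ have $\gamma(R)\le\varepsilon$, and let $j$ be the number of $\nu_i$ above $\nu_m/\eta$. By (4), $j(1-\eta)\le\varepsilon m$, so $j\le(\varepsilon+\eta)m$. The matrix $R$ has at most $j$ eigenvalues above $\ell=\kappa\nu_m/\eta$, and none below $0$. Every grid therefore has at most $j+2q$ points at which $|f|>\ell$.

Averaging over the rotations of the grid shows that $\{|f|>\ell\}$ has measure at most $2\pi\beta_+$. By (17),
$$\nu_1\le\kappa\max|f|\le\kappa\ell\,e^{q\Gamma(\beta_+)},$$
which is the upper bound in (18).

For the lower bound, let $R=R_e+T(f)$ with
$$f(\theta)=\frac\eta{2\kappa}\Big(1+\mathfrak T_{2q}\big(\cos(\theta/2)\sec(\pi\beta_-/2)\big)\Big).$$
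The polynomial $f$ is nonnegative, has degree $q$, and is at most $\eta/\kappa$ for $\pi\beta_-\le|\theta|\le\pi$. By (13), all the $\nu_i$ are at least $1$, and at most $\beta_-(m+q)+1\le(\varepsilon-\eta)m$ of them exceed $1+\eta$. Hence $\gamma(R)\le\varepsilon$ and $\nu_m\le2$.

Using a grid that contains $0$ in (13), we get $\|T(f)\|\ge\frac m{m+q}f(0)\ge f(0)/2$. Therefore
$$\frac{\nu_1}{\nu_m}\ge\frac{f(0)}{4\kappa}\ge\frac\eta{16\kappa^2}\,e^{q\Gamma(\beta_-)},$$
which completes the proof of (18).

Finally, fix a small $\eta$ and take $\delta=1/m$. For large $m$, condition (5) holds and $\varepsilon+\eta<1-q/m$. By Theorems 1 and 2 and by (18), with probability tending to one,
$$B(\varepsilon)/q\ge\Gamma(\varepsilon-2\eta)-o(1)$$
for every compatible estimator, and $B(\varepsilon)/q\le\Gamma(\varepsilon+2\eta)+o(1)$ for LDM. Letting $\eta\to0$ concludes the proof. ∎
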